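\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand{\peak}{\mathcal N}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\bf Global Attitude Tracking for Aerobatic Helicopters\\ with Limited Blade Pitch: The Exact Input Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study attitude tracking for a helicopter whose fuselage is a rigid body, whose rotor is a first order system, and whose blade pitch inputs are limited. The parameters and the reference are known, and the reference angular velocity is bounded together with two derivatives. We show that the threshold input limit for uniform global tracking is the infimum of the peak inputs with which the reference body rates can be joined from rest in bounded time. Above the threshold, a hybrid controller that measures only the attitude gives exponential convergence from every initial state, with a fixed rate and an overshoot factor that depends on the size of the initial error. Below it, no controller gives uniform global asymptotic tracking. For diagonal parameters and box or cylinder limits, the threshold equals the peak feedforward input if the fuselage is axisymmetric, if one reference rate is zero, or if the rotation is steady. In general it does not: with a small product of inertia, the input needed to enter a steady pirouette can exceed the input needed to hold it by an arbitrarily large factor.
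\end{abstract}

\section{Introduction}

Flips, rolls and pirouettes take a small helicopter through large rotations while its blade pitch is close to the mechanical stops. A controller for such flight should recover from any upset, and should need as little pitch as possible beyond what the maneuver itself consumes.

The rotor separates this problem from rigid body tracking. It produces the control moment with a lag, and it opposes rotation of the fuselage \cite{mettler}. Raj, Banavar, Abhishek and Kothari \cite[Proposition~1]{raj17} gave a backstepping controller on $SO(3)$ for the coupled system and proved exponential stability on a bounded set of initial errors. Their law uses the attitude, the angular velocity and the angular acceleration, and its input is unconstrained. The strongest results we know for this system are in their later paper \cite{raj21}. One controller there uses flap angle feedback to obtain local ultimate boundedness under uncertainty. Another is almost globally asymptotically stable for known parameters. The latter adds no rate damping, although its feedforward part \cite[(38)--(39)]{raj21} involves the angular velocity and its derivative. Neither theorem enforces an input limit. Recent work on helicopter trajectory tracking gives guaranteed error bounds \cite{schitz}.

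For a rigid body driven directly by torque, continuous time-invariant feedback cannot be globally stabilizing \cite{bhat}, but hybrid feedback gives global tracking \cite{mayhew,lee15}. This remains possible without rate measurements \cite{wang}, and under torque limits that satisfy a sufficient condition \cite{martins}. These designs do not contain the rotor--fuselage coupling.

In this article we determine how much input global tracking requires in the presence of that coupling. We assume known parameters, as in \cite{raj17}, and add the assumption that the reference rate and its first two derivatives are bounded. Let $\rho_0$ be the peak input that holds the helicopter on the reference. Let $\rho_*\geq\rho_0$ be the infimum of the peak inputs with which the reference rates can be joined from rest in bounded time and then held. There are three results.
\begin{enumerate}
\item For every limit above $\rho_*$, a controller that measures only the attitude achieves exponential convergence from every initial state. For a limit below $\rho_*$, uniform global asymptotic tracking is impossible, even with full state information (Theorem~\ref{thm:main}). The controller may need to know the reference in advance.
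\item If a body axis is a principal axis that the rotor does not couple to the other two, and the limits form a box or cylinder, then $\rho_*$ has an explicit upper bound, above which no preview is needed (Theorem~\ref{thm:explicit}). For diagonal parameters this gives $\rho_*=\rho_0$ in three cases, one of which contains all maneuvers about a single body axis (Corollary~\ref{cor}).
\item For a family of helicopters with product of inertia $\epsilon$, a steady pirouette has $\rho_0$ of order $\epsilon^2$ and $\rho_*$ of order $\epsilon$ (Theorem~\ref{thm:gap}). Hence no fixed multiple of the feedforward input suffices for all helicopters, even for almost global tracking. Without rotor damping there is never such a gap (Theorem~\ref{thm:explicit}).
\end{enumerate}

Several tools are borrowed. Switching between local and global controllers is studied in \cite{prieur}. Shifting the reference to bypass the topology of $SO(3)$ is the approach of Lee, Chang and Eun \cite{lce}. We also use scheduled low gain \cite{megretski}, quasi-static deformation \cite{coron} and time scaling \cite{hollerbach}. Our observer combines momentum estimation \cite{salcudean} with a reduced-order construction of the kind used in \cite{sarras}; see \cite{berkane} for an earlier hybrid rate observer. The mechanism in Theorem~\ref{thm:gap} is related to inertial coupling in rolling aircraft \cite{phillips}, to the Sommerfeld effect, and to precession phase lock in dual-spin spacecraft \cite{kinsey}. Here it yields a barrier for every admissible three-axis input.

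Section~2 gives the model and defines the threshold. Section~3 constructs the controller and proves the main theorem. Section~4 evaluates the threshold, and Section~5 treats the pirouette.

\section{Helicopter Model}

Let $R\in SO(3)$ be the attitude, $\omega$ the body angular velocity and $M$ the moment exerted by the rotors. We write $\hat xy=x\times y$, with inverse map $(\cdot)^\vee$. The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\norm{\cdot}$. The model is
\begin{align}
\dot R&=R\hat\omega, \qquad J\dot\omega+\omega\times J\omega=M+\Delta_1, \label{eq:fus}\\
\dot M&=-AM-K\omega+v+\Delta_2, \label{eq:rot}
\end{align}
where $v$ is the input and $\Delta=(\Delta_1,\Delta_2)$ is a bounded measurable disturbance. Throughout we assume that, for some $\alpha>0$,
\begin{equation}\label{eq:ass}
J=J^T\succ0,\qquad A+A^T\succeq2\alpha I,\qquad K=K^T\succeq0,\qquad AK=KA .
\end{equation}

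The helicopter of \cite{raj17} is the case
\begin{equation}\label{eq:phys}
A=\diag\Big(\frac1{\tau_m},\frac1{\tau_m},\frac1{\tau_t}\Big),\quad
K=\diag(K_\beta,K_\beta,0),\quad
v=\Big(\frac{K_\beta\theta_b}{\tau_m},\frac{K_\beta\theta_a}{\tau_m},\frac{K_t\theta_t}{\tau_t}\Big).
\end{equation}
Here $\tau_m,\tau_t$ are the rotor time constants, $K_\beta$ is the equivalent hub stiffness, $K_t$ is the tail rotor gain, and $\theta_b,\theta_a,\theta_t$ are the two cyclic pitch angles and the tail pitch angle. Assumption \eqref{eq:ass} also covers two formulations in which $v$ is a pseudo-control containing rate feedback. These are the equation $\dot M=-AM+u$ of \cite{raj17}, for which $K=0$, and the model of \cite{raj21} with flap cross coupling and yaw damping.

The input limit is
\begin{equation}\label{eq:limit}
N(v)\leq\rho,
\end{equation}
where $N$ is a fixed norm on $\mathbb R^3$. The gyroscopic term is orthogonal to $J\omega$, so
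\begin{equation}\label{eq:growth}
\tfrac{d}{dt}|J\omega|\leq|M|+|\Delta|,\qquad \tfrac{d}{dt}|M|\leq\norm K|\omega|+|v|+|\Delta| .
\end{equation}
Differential inequalities are understood almost everywhere. By Gronwall's inequality, bounded initial states, inputs and disturbances give uniformly bounded states on time intervals of bounded length.

A \emph{profile} is a $C^1$ function $w$ from an interval to $\mathbb R^3$ with Lipschitz derivative and with finite norm $\norm w_W=\sup|w|+\sup|\dot w|+\esssup|\ddot w|$. For $\Delta=0$, the moment, the input and the peak input that produce $\omega=w$ are
\[
\mu[w]=J\dot w+w\times Jw,\qquad
\Phi[w]=\tfrac d{dt}\mu[w]+A\mu[w]+Kw,\qquad
\peak[w]=\esssup_t N(\Phi[w](t)).
\]
Since $\Phi[w]$ is a polynomial in $(w,\dot w,\ddot w)$, the functional $\peak$ is Lipschitz on $\norm\cdot_W$-bounded sets, with a constant independent of the interval.

The reference satisfies $\dot R_d=R_d\hat\omega_d$, where $\omega_d$ is a profile on $[0,\infty)$. We put $M_d=\mu[\omega_d]$ and define the holding level and the tracking error by
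\[
\rho_0=\peak[\omega_d],\qquad E=\norm{R-R_d}+|\omega-\omega_d|+|M-M_d| .
\]
The helicopter is \emph{at rest} when $\omega=M=0$. A number $\rho'\geq\rho_0$ is an \emph{entry level} if there is $T>0$ such that, for every $s\geq0$, some profile $w_s$ on $[s,\infty)$ satisfies
\begin{equation}\label{eq:entry}
w_s(s)=\dot w_s(s)=0,\qquad w_s=\omega_d\ \text{ on }[s+T,\infty),\qquad \peak[w_s]\leq\rho' .
\end{equation}
The \emph{threshold} $\rho_*$ is the infimum of the entry levels. Its definition involves neither the attitude nor feedback.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The profiles
\begin{equation}\label{eq:naive}
w_s(t)=\chi(t-s)\,\omega_d(t)
\end{equation}
show that $\rho_*<\infty$. The next lemma says that it is enough to join the reference approximately.

\begin{lemma}[Joining the reference]\label{lem:join}
There is a constant $C$, depending only on the model, $N$ and $\norm{\omega_d}_W$, with the following property. Let $w$ be a profile on $[s,t_1]$ with $|w-\omega_d|+|\mu[w]-M_d|\leq\epsilon\leq1$ at time $t_1$. Then $w$ extends to a profile that equals $\omega_d$ after $t_1+1$ and satisfies $N(\Phi[w])\leq\rho_0+C\epsilon$ after $t_1$.
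\end{lemma}
\begin{proof}
At $t_1$, both $w-\omega_d$ and $\dot w-\dot\omega_d$ are $O(\epsilon)$. On $[t_1,t_1+1]$, let $w-\omega_d$ be the cubic polynomial with these initial data and with zero value and derivative at $t_1+1$. Its $W$-norm is $O(\epsilon)$, and the Lipschitz property of $\peak$ applies.
\end{proof}

\section{Attitude Tracking Controller}

Let $\rho>\rho_*$. Fix an entry level $\rho_1<\rho$, with its time $T$ and profiles $w_s$, and a number $\rho_2\in(\rho_1,\rho)$. The controller consists of an observer and two modes. In the tracking mode it follows a plan, spending only the margin $\rho-\rho_2$ on feedback. If it loses the plan, it brakes almost to rest and starts a new plan from its current attitude. We describe the parts in turn and then prove stability of the whole.

\subsection{Estimation of Rates and Rotor Moments}

Bars denote estimates, and tildes denote true values minus estimates. The spatial angular momentum $H=RJ\omega$ satisfies $\dot H=R(M+\Delta_1)$. Let $X\in SO(3)$ be a stored, piecewise constant attitude, and set
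\[
Q=RX^T,\qquad y=\tfrac12(Q-Q^T)^\vee,\qquad \Gamma=\tfrac12\big(\tr(Q)I-Q\big).
\]
From $\dot Q=\widehat{R\omega}\,Q$ and the identity $(\hat xQ+Q^T\hat x)^\vee=(\tr(Q)I-Q)x$ we get $\dot y=\Gamma R\omega$. The observer is
\begin{equation}\label{eq:obs}
\begin{aligned}
\bar H&=\xi+\ell y, & \dot\xi&=R\bar M-\ell\,\Gamma R\bar\omega,\\
\bar\omega&=J^{-1}R^T\bar H,\qquad & \dot{\bar M}&=-A\bar M-K\bar\omega+v .
\end{aligned}
\end{equation}
Let $j_-$ and $j_+$ be the smallest and largest eigenvalues of $J$. Put $k=1+\norm K/j_-$ and $\ell=j_+(\alpha+k^2/\alpha)$. Whenever $\norm{Q-I}$ reaches $j_-/(3j_+)$, reset $X$ to $R$ and $\xi$ to $\bar H$. The estimates are continuous at these resets. At the initial time $t_0$ take $X=R$, $\bar\omega=\omega_d$ and $\bar M=M_d$. The estimation error
\[
e_o=\big(|\tilde H|^2+|\tilde M|^2\big)^{1/2}
\]
then satisfies $e_o(t_0)\leq(1+j_+)E(t_0)$.

\begin{lemma}[Estimation error]\label{lem:obs}
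For every input, $\dot e_o\leq-\frac\alpha2e_o+|\Delta|$.
\end{lemma}
\begin{proof}
The errors obey
\[
\dot{\tilde H}=-\ell\,\Gamma RJ^{-1}R^T\tilde H+R\tilde M+R\Delta_1,\qquad
\dot{\tilde M}=-A\tilde M-KJ^{-1}R^T\tilde H+\Delta_2 .
\]
Since $3-\tr Q=\norm{Q-I}^2\leq2\norm{Q-I}$, we have $\norm{\Gamma-I}\leq\frac32\norm{Q-I}\leq j_-/(2j_+)$. Hence $\tilde H\cdot\Gamma RJ^{-1}R^T\tilde H\geq|\tilde H|^2/(2j_+)$. By Young's inequality,
\[
\tfrac12\tfrac d{dt}e_o^2\leq-\frac{\ell}{2j_+}|\tilde H|^2+k|\tilde H||\tilde M|-\alpha|\tilde M|^2+e_o|\Delta|
\leq-\frac\alpha2e_o^2+e_o|\Delta| . \qedhere
\]
\end{proof}

\subsection{Plans from Rest to the Reference}

The plan started at time $s$ is a motion $(R_p,\omega_p,M_p)$ with $\dot R_p=R_p\hat\omega_p$, $M_p=\mu[\omega_p]$ and $R_p(s)=R(s)$. On $[s,s+T]$ we take $\omega_p=w_s$. At time $s'=s+T$ the rates agree with the reference, and $R_p(s')R_d(s')^T=\exp\hat n$ for some $n$ with $|n|\leq\pi$. For $t\geq s'$ we remove this offset slowly:
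\[
R_p=\exp\Big(\Big[1-\chi\Big(\frac{t-s'}{T'}\Big)\Big]\hat n\Big)R_d,\qquad
\omega_p=\omega_d-\frac1{T'}\,\chi'\Big(\frac{t-s'}{T'}\Big)R_d^Tn .
\]
Because $\frac d{dt}R_d^Tn=-\omega_d\times R_d^Tn$, we have $\norm{\omega_p-\omega_d}_W=O(1/T')$ on $[s',\infty)$, uniformly in $s$ and $n$. Fix $T'$ so large that $\peak[\omega_p]\leq\rho_2$ for all plans.

Every such plan starts at rest and coincides with the reference once the time $T_p=T+T'$ has elapsed. We also count the reference itself as a plan. By \eqref{eq:growth} on $[s,s']$ and the formula above afterwards, $\norm{\omega_p}_W$ is bounded uniformly over all plans.

\subsection{Tracking Mode}

Let $R_e=R_p^TR$ and $e_R=\frac12(R_e-R_e^T)^\vee$. For a gain $\lambda\geq1$ define
\[
z=(z_1,z_2,z_3)=\big(\lambda^2e_R,\ \lambda(\omega-\omega_p),\ J^{-1}(M-M_p)\big),
\]
and let $\bar z$ be the same vector with $\bar\omega,\bar M$ in place of $\omega,M$. The tracking law is
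\begin{equation}\label{eq:track}
v=\Phi[\omega_p]-\lambda J(\bar z_1+3\bar z_2+3\bar z_3).
\end{equation}

Suppose that
\begin{equation}\label{eq:region}
\text{the rotation angle of }R_e\text{ is below }\pi/2\quad\text{and}\quad|\omega-\omega_p|\leq1 .
\end{equation}
Then $|e_R|\leq\norm{R_e-I}\leq\sqrt2|e_R|$. Using $\dot R_e=\hat\omega-\hat\omega_p+(R_e-I)\hat\omega-\hat\omega_p(R_e-I)$, we obtain
\begin{align*}
\dot e_R&=\omega-\omega_p+O(|e_R|),\\
J(\dot\omega-\dot\omega_p)&=M-M_p+O(|\omega-\omega_p|)+\Delta_1,\\
\dot M-\dot M_p&=-A(M-M_p)-K(\omega-\omega_p)+v-\Phi[\omega_p]+\Delta_2,
\end{align*}
with constants independent of $\lambda$ and of the plan. Under \eqref{eq:track}, therefore,
\[
|\dot z-\lambda Fz|\leq c_0|z|+c_\lambda(e_o+|\Delta|),\qquad
F=\begin{bmatrix}0&I&0\\0&0&I\\-I&-3I&-3I\end{bmatrix},
\]
where $c_0$ does not depend on $\lambda$. All eigenvalues of $F$ equal $-1$. Let $S\succ0$ solve $F^TS+SF=-I$, and write $|z|_S=(z\cdot Sz)^{1/2}$. Fixing $\lambda$ large enough gives a constant $c$ such that, under \eqref{eq:region},
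\begin{equation}\label{eq:z}
\tfrac d{dt}|z|_S\leq-\alpha|z|_S+c(e_o+|\Delta|),\qquad |z-\bar z|_S\leq c\,e_o .
\end{equation}

Now choose positive numbers $\delta_1,\delta_2,\delta_0$, in this order, so that:
\begin{itemize}
\item $|\bar z|_S\leq\delta_1$ implies $|e_R|\leq\frac12$, $|\bar\omega-\omega_p|\leq\frac12$ and $N(\lambda J(\bar z_1+3\bar z_2+3\bar z_3))\leq\rho-\rho_2$;
\item $|\bar\omega|+|\bar M|\leq\delta_2$ implies $|(0,\lambda\bar\omega,J^{-1}\bar M)|_S\leq\delta_1/2$;
\item $\delta_0\leq j_-/2$ and $2c\delta_0(1+1/\alpha)\leq\delta_1/4$.
\end{itemize}
A tracking episode begins with $|\bar z|_S<\delta_1$ and with the angle of $R_e$ below $\pi/2$. It ends when $|\bar z|_S$ reaches $\delta_1$. During the episode \eqref{eq:limit} holds, whatever the estimation error. The angle stays below $\pi/2$, since it is continuous and its sine is $|e_R|\leq\frac12$.

\begin{lemma}[Persistence of tracking]\label{lem:track}
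Suppose that a tracking episode is in progress at time $s$, and that $e_o\leq\delta_0$ and $|\Delta|\leq\delta_0$ on $[s,\infty)$. Then \eqref{eq:z} holds for the rest of the episode. The episode ends before $s+1/\alpha$ or never ends. If $|\bar z(s)|_S\leq\delta_1/2$, it never ends.
\end{lemma}
\begin{proof}
We have $|\tilde\omega|\leq e_o/j_-\leq\frac12$, so \eqref{eq:region} holds. Integration of \eqref{eq:z} gives
\[
|\bar z(t)|_S\leq e^{-\alpha(t-s)}|\bar z(s)|_S+2c\delta_0(1+1/\alpha)\leq e^{-\alpha(t-s)}|\bar z(s)|_S+\delta_1/4 .
\]
The claims follow from $e^{-1}+\frac14<1$ and $\frac12+\frac14<1$.
\end{proof}

\subsection{Braking Mode}

The matrix $K$ may be singular, so the rotor alone need not stop the fuselage. We add rate damping with a gain that can only decrease. This respects the input limit and preserves an energy inequality in spite of the rotor lag. Choose $\kappa_0\in(0,1]$ such that $|x|\leq\kappa_0$ implies $N(x)\leq\rho$. In a braking episode that begins at time $s$, apply
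\begin{equation}\label{eq:brake}
v=-\kappa\bar\omega,\qquad \kappa=\frac{\kappa_0}{m},\qquad m(t)=1+\max_{[s,t]}|\bar\omega| .
\end{equation}
Then \eqref{eq:limit} holds. The episode ends as soon as $|\bar\omega|+|\bar M|\leq\delta_2$.

\begin{lemma}[Duration of braking]\label{lem:brake}
For each $D>0$ there is $T_b(D)\geq1$ such that, if $|\omega(s)|+|M(s)|+e_o(s)\leq D$ and $\norm\Delta_\infty\leq1/T_b(D)$, the episode ends before $s+T_b(D)$.
\end{lemma}
\begin{proof}
Consider any interval $[s,s+\Theta]$ within the episode on which $|\Delta|\leq1$ and $\int|\Delta|\leq1$. All integrals below are over this interval. The letter $C$ denotes constants that may depend on $D$ but not on $s$ or $\Theta$. Lemma~\ref{lem:obs} bounds $\sup e_o$, $\int e_o$ and $\int e_o^2$ by $C$.

Put $G=\kappa(K+\kappa I)^{-1}\preceq I$ and
\[
V=\kappa\,\omega\cdot J\omega+M\cdot GM .
\]
The function $V$ is nondecreasing in $\kappa$, and $\kappa$ is locally Lipschitz and nonincreasing in time. Since $A$ commutes with $G^{1/2}$, we have $M\cdot GAM\geq\alpha M\cdot GM$. The rotor equation reads
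\[
\dot M=-AM-(K+\kappa I)\omega+\kappa\tilde\omega+\Delta_2 .
\]
The two terms $\pm2\kappa\,\omega\cdot M$ in $\dot V$ cancel, which leaves
\[
\dot V\leq-2\alpha M\cdot GM+C\sqrt V\,(e_o+|\Delta|).
\]
It follows that $V\leq C$ and $\int M\cdot GM\leq C$. In particular $|\omega|^2\leq Cm$. As $m$ is nondecreasing and $|\tilde\omega|\leq C$, this gives $m\leq C+C\sqrt m$, and so $m\leq C$. Consequently
\[
\kappa\geq1/C,\qquad G\succeq I/C,\qquad |\omega|+|M|\leq C,\qquad \textstyle\int|M|^2\leq C .
\]
By these bounds and Young's inequality,
\begin{align*}
\tfrac d{dt}(M\cdot\omega)&=\omega\cdot\big(-AM-(K+\kappa I)\omega+\kappa\tilde\omega+\Delta_2\big)+M\cdot J^{-1}(M+\Delta_1-\omega\times J\omega)\\
&\leq-|\omega|^2/C+C\big(|M|^2+e_o^2+|\Delta|^2\big).
\end{align*}
Hence $\int|\omega|^2\leq C$, and $\int(|\bar\omega|+|\bar M|)^2\leq C_0$ for a constant $C_0=C_0(D)$. The integrand exceeds $\delta_2^2$ until the episode ends, so $\Theta\leq C_0/\delta_2^2$. Take $T_b=1+C_0/\delta_2^2$. If $\norm\Delta_\infty\leq1/T_b$ and the episode lasted until $s+T_b$, the choice $\Theta=T_b$ would contradict this bound.
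\end{proof}

\subsection{Global Attitude Tracking}

At time $t_0$ the controller takes the reference as its plan. It starts a tracking episode if the conditions for one hold, and a braking episode otherwise. When a tracking episode ends, a braking episode begins. When a braking episode ends, a new plan is started and tracked. At that moment $R_e=I$ and $\omega_p=M_p=0$, so $|\bar z|_S\leq\delta_1/2$.

\begin{theorem}[Exact input threshold for global tracking]\label{thm:main}
Let the parameters satisfy \eqref{eq:ass}, let $\omega_d$ be a profile on $[0,\infty)$, and let the parameters and the reference be known.
\begin{enumerate}
\item[(i)] If $\rho>\rho_*$, the controller above measures only $R$ and satisfies \eqref{eq:limit}. There is a constant $C$, and for every $D>0$ there are constants $C_D,\Delta_D>0$, such that
\begin{equation}\label{eq:main}
E(t)\leq C_D\,e^{-\alpha(t-t_0)/2}E(t_0)+C\norm\Delta_\infty\qquad(t\geq t_0\geq0)
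\end{equation}
whenever $E(t_0)\leq D$ and $\norm\Delta_\infty\leq\Delta_D$. Under these conditions the mode changes finitely often. The controller does not depend on $D$. In particular, for $\Delta=0$ the error converges exponentially from every initial state.
\item[(ii)] If $\rho<\rho_*$ and $\Delta=0$, there is no class $\mathcal{KL}$ function $\beta$ such that every initial time and state admit a measurable input satisfying \eqref{eq:limit} and $E(t)\leq\beta(E(t_0),t-t_0)$ for all $t\geq t_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Between events, the closed loop is a Carath\'eodory equation that is locally Lipschitz in the state, or in its history in the case of \eqref{eq:brake}. It therefore has a unique solution. Both modes respect \eqref{eq:limit}. By \eqref{eq:growth} and Lemma~\ref{lem:obs}, the state, the estimates and their derivatives are bounded on bounded time intervals. Between two resets, $\norm{Q-I}$ must grow by a fixed amount. In a completed tracking episode that follows braking, $|\bar z|_S$ must grow by at least $\delta_1/2$. Thus events cannot accumulate, and the solution exists for all $t\geq t_0$.

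Fix $D$ and require $\Delta_D\leq\min\{1,\delta_0,\alpha\delta_0/4\}$. Lemma~\ref{lem:obs} gives
\begin{equation}\label{eq:eo}
e_o(t)\leq e^{-\alpha(t-s)/2}e_o(s)+\tfrac2\alpha\norm\Delta_\infty\qquad(t\geq s\geq t_0).
\end{equation}
So $e_o\leq\delta_0$ from a time $t_1$ on, where $t_1-t_0$ depends only on $D$. On $[t_0,t_1+1/\alpha]$, the quantity $|\omega|+|M|+e_o$ is bounded by a number $D'$ that depends only on $D$. Require also $\Delta_D\leq1/T_b(D')$.

If the controller is tracking at $t_1$, then by Lemma~\ref{lem:track} it tracks forever or starts braking before $t_1+1/\alpha$. A braking episode that starts in this way, or that is in progress at $t_1$, ends within time $T_b(D')$ by Lemma~\ref{lem:brake}. The next tracking episode begins with $|\bar z|_S\leq\delta_1/2$ and never ends. In all cases, from the time
\[
t_2=t_1+1/\alpha+T_b(D')+T_p
\]
on, the controller stays in the tracking mode and its plan equals the reference.

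Let $s$ be any time after which this is so and $e_o\leq\delta_0$. After $s$, the quantities $E$ and $|z|_S$ are equivalent up to fixed factors. Then \eqref{eq:z} and \eqref{eq:eo} give
\begin{equation}\label{eq:tail}
E(t)\leq Ce^{-\alpha(t-s)/2}\big(E(s)+e_o(s)\big)+C\norm\Delta_\infty\qquad(t\geq s),
\end{equation}
with $C$ independent of $D$.

There is $D_0>0$ such that $E(t_0)\leq D_0$ implies that the controller starts in the tracking mode, with $|\bar z|_S\leq\delta_1/2$ and $e_o\leq\delta_0/2$. In that case \eqref{eq:eo} and Lemma~\ref{lem:track} allow $s=t_0$ in \eqref{eq:tail}, which proves \eqref{eq:main}. Suppose instead that $D_0<E(t_0)\leq D$. Then $t_2-t_0$ and the supremum of $E+e_o$ on $[t_0,t_2]$ are bounded in terms of $D$. Applying \eqref{eq:tail} with $s=t_2$, and using $1<E(t_0)/D_0$, again gives \eqref{eq:main}.

(ii) Suppose that $\beta$ exists. A solution that starts on the reference at time $0$ must stay on it. Its input is then $\Phi[\omega_d]$, so $\rho_0\leq\rho$. For a start from rest at any time $s$, the error $E(s)$ is at most a constant $D$ independent of $s$. Given $\epsilon\in(0,1]$, choose $T$ with $\beta(D,T)\leq\epsilon$. The angular velocity on $[s,s+T]$ is a profile that starts from rest, has peak input at most $\rho$, and satisfies the hypothesis of Lemma~\ref{lem:join}. Thus $\rho+C\epsilon$ is an entry level. Letting $\epsilon\to0$ gives $\rho_*\leq\rho$, a contradiction.
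\end{proof}

Future values of the reference are used only through the profiles $w_s$ and through the bounds that fix the gains. If the input is unconstrained, as in \cite{raj17}, one may use \eqref{eq:naive} and any sufficiently large $\rho$. The controller then needs only the current values of $R$, $R_d$, $\omega_d$, $\dot\omega_d$ and $\ddot\omega_d$. For references with a known bound on $\norm{\omega_d}_W$, this makes \cite[Proposition~1]{raj17} global and removes its rate and acceleration measurements.

\section{Evaluation of the Threshold}

Scaling all three reference rates by a common factor need not keep the input within its limit, because $\Phi$ has linear and quadratic parts that may cancel on the reference. It is better to bring up one rate first and the other two together. Call $N$ \emph{aligned} if
\[
N(v)^2=\max_{1\leq l\leq l_0}\ \sum_{j=1}^3c_{lj}v_j^2\qquad\text{with all }c_{lj}\geq0 .
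\]
This includes separate limits on the three pitch angles (a box), and a circular cyclic limit with a separate tail limit (a cylinder). Let $P_i$ be the orthogonal projection onto the $i$th body axis.

\begin{theorem}[Explicit bounds on the threshold]\label{thm:explicit}
Assume \eqref{eq:ass}, and let $\omega_d$ be a profile on $[0,\infty)$.
\begin{enumerate}
\item[(i)] If $N$ is aligned and $P_i$ commutes with $J$, $A$ and $K$, then
\begin{equation}\label{eq:oneaxis}
\rho_0\leq\rho_*\leq\max\{\rho_0,\ \peak[P_i\omega_d]\}.
\end{equation}
If $\rho$ exceeds the right side, the controller of Theorem~\ref{thm:main} can be implemented without preview.
\item[(ii)] If $K=0$, then $\rho_*=\rho_0$ for every $J$, $A$ and $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $f=P_i\omega_d$ and $h=\omega_d-f$, and let $\rho'$ be the right side of \eqref{eq:oneaxis}. Let $\sigma\in[0,1]$ be constant. Since $f\times Jf=0$, we have $\Phi[\sigma f]=\sigma\Phi[f]$, so $\peak[\sigma f]\leq\rho'$. Next,
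\[
(f+\sigma h)\times J(f+\sigma h)=\sigma(f\times Jh+h\times Jf)+\sigma^2\,h\times Jh .
\]
The first term on the right is orthogonal to axis $i$, and the second is parallel to it. Since $J$, $A$ and $K$ preserve this splitting,
\begin{equation}\label{eq:split}
\Phi[f+\sigma h]=(1-\sigma^2)\Phi[f]+\sigma^2P_i\Phi[\omega_d]+\sigma(I-P_i)\Phi[\omega_d],
\end{equation}
and $\Phi[f]$ is parallel to axis $i$. For every component $j$ it follows that
\[
\Phi_j[f+\sigma h]^2\leq(1-\sigma^2)\Phi_j[f]^2+\sigma^2\Phi_j[\omega_d]^2 .
\]
This is convexity of the square for $j=i$, and an equality for $j\neq i$. As $N$ is aligned, $\peak[f+\sigma h]\leq\rho'$.

Now let
\[
w_s(t)=\chi\Big(\frac{t-s}T\Big)f(t)+\chi\Big(\frac{t-s}T-1\Big)h(t).
\]
At each instant, $(w_s,\dot w_s,\ddot w_s)$ differs by $O(1/T)$ from the corresponding triple of a profile $\sigma f$ or $f+\sigma h$ with constant $\sigma$. Thus $\peak[w_s]\leq\rho'+O(1/T)$, uniformly in $s$. These profiles start from rest, equal $\omega_d$ after $s+2T$, and use only current reference values. Letting $T\to\infty$ proves (i).

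(ii) Fix $L,T\geq1$ and put $t_1=s+T$ and $t_2=t_1+L$. On $[t_1,t_2]$ define
\[
M(t)=M_d(t)-e^{-A(t-t_1)}M_d(t_1),
\]
and solve $\mu[w]=M$ backward from $w(t_2)=\omega_d(t_2)$. Since $K=0$, we have $\Phi[w]=\Phi[\omega_d]$ on this interval. Moreover $\mu[w](t_1)=0$, $|w(t_1)|\leq C(1+L)$ and $|M(t_2)-M_d(t_2)|\leq Ce^{-\alpha L}$, with $C$ independent of $s$, $L$ and $T$.

Let $\Omega$ be the torque-free motion, $\mu[\Omega]=0$, with $\Omega(0)=w(t_1)$. Since $|J\Omega|$ is constant, $\Omega$ and its derivative are bounded in terms of $L$. On $[s,t_1]$ put
\[
w(t)=\dot\varphi(t)\,\Omega(\varphi(t)),\qquad \varphi(t)=-\int_t^{t_1}\chi\Big(\frac{t'-s}T\Big)dt' .
\]
Then $\mu[w]=\ddot\varphi\,J\Omega(\varphi)$. So $w$ starts from rest, joins the previous piece in a $C^1$ manner, and satisfies $N(\Phi[w])\leq C_L/T$ on $[s,t_1]$. For large $L$, Lemma~\ref{lem:join} at time $t_2$ gives
\[
\rho_*\leq\max\{C_L/T,\ \rho_0+Ce^{-\alpha L}\}.
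\]
Let $T\to\infty$ and then $L\to\infty$.
\end{proof}

\begin{corollary}[Global tracking with an arbitrarily small margin]\label{cor}
Let $J$, $A$ and $K$ be diagonal and satisfy \eqref{eq:ass}, let $N$ be aligned, and let $\omega_d$ be a profile on $[0,\infty)$. Then $\rho_*=\rho_0$, and Theorem~\ref{thm:main}(i) holds without preview for every $\rho>\rho_0$, in each of the following cases:
\begin{enumerate}
\item[(a)] two principal moments of inertia are equal;
\item[(b)] one component of $\omega_d$ is identically zero;
\item[(c)] $\omega_d$ is constant.
\end{enumerate}
\end{corollary}
\begin{proof}
It suffices to find $i$ with $\peak[P_i\omega_d]\leq\rho_0$. In case (a) take the symmetry axis. Then $h\times Jh=0$, so $\Phi[P_i\omega_d]=P_i\Phi[\omega_d]$. In case (b) take the axis with $P_i\omega_d=0$.

In case (c) let $\gamma=\omega_d\times J\omega_d$. Since $\omega_d\cdot\gamma=0$, some $i$ has $\omega_{d,i}\gamma_i\geq0$. For this $i$,
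\[
|\Phi_i[P_i\omega_d]|=|K_{ii}\omega_{d,i}|\leq|K_{ii}\omega_{d,i}+A_{ii}\gamma_i|=|\Phi_i[\omega_d]| ,
\]
and the other components of $\Phi[P_i\omega_d]$ vanish.
\end{proof}

As an example, take the vehicle of \cite{raj17}. It has diagonal inertia with $J_{xx}=0.095$~kg\,m$^2$, and $\tau_m=0.06$~s and $K_\beta=137.7$~N\,m/rad. The test maneuver there is a roll oscillation of amplitude $20^\circ$ at $\nu=2\pi$~rad/s. With $\zeta=J_{xx}\nu^2/K_\beta$, the feedforward value of $\theta_b$ has amplitude
\[
20^\circ\sqrt{\zeta^2+\tau_m^2\nu^2(1-\zeta)^2}\approx7.355^\circ .
\]
By case (b), the model can track this maneuver from every initial state with $|\theta_b|\leq7.36^\circ$ and with any positive limits on $\theta_a$ and $\theta_t$. With $|\theta_b|\leq7.35^\circ$ it cannot even stay on the maneuver.

\section{A Pirouette That Can Be Held but Not Entered}

Corollary~\ref{cor} might suggest that $\rho_*=\rho_0$ always holds. This fails once the principal axes are slightly tilted. In the model \eqref{eq:phys} take $\tau_m=\tau_t=K_\beta=K_t=1$, so that $v=(\theta_b,\theta_a,\theta_t)$, and let
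\begin{equation}\label{eq:ex}
N(v)=\max_j|v_j|,\qquad
J=\begin{bmatrix}3&0&\epsilon\\0&5&0\\\epsilon&0&4\end{bmatrix},\qquad
\omega_d=\Big(\frac{8\epsilon}3,\frac{4\epsilon}3,2\Big).
\end{equation}
The yaw inertia lies between the other two, as it does for the vehicle of \cite{raj17}. The product of inertia converts yaw rate into roll and pitch rates, which the main rotor damps. The resulting yaw drag is small at the reference yaw rate $2$. It has a resonance at yaw rate $1$, which must be crossed on the way.

\begin{theorem}[Unbounded gap between entering and holding]\label{thm:gap}
There are constants $c_1,\epsilon_0>0$ such that, for $0<\epsilon\leq\epsilon_0$, the helicopter and reference \eqref{eq:ex} satisfy
\[
\rho_0=\frac{40}9\epsilon^2,\qquad c_1\epsilon\leq\rho_*\leq\frac43\epsilon .
\]
Moreover, if $\Delta=0$ and $|\omega(t_0)|+|M(t_0)|\leq c_1\epsilon$, then every measurable input with $N(v)\leq c_1\epsilon$ keeps the yaw rate in $(-1,1)$ for all $t\geq t_0$.
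\end{theorem}

\begin{proof}
With $\omega=(p,q,r)$ the equations are
\begin{equation}\label{eq:pqr}
\begin{aligned}
3\dot p+\epsilon\dot r&=M_1+qr-\epsilon pq, &\dot M_1&=-M_1-p+v_1,\\
5\dot q&=M_2+pr-\epsilon r^2+\epsilon p^2,\qquad &\dot M_2&=-M_2-q+v_2,\\
4\dot r+\epsilon\dot p&=M_3-2pq+\epsilon qr, &\dot M_3&=-M_3+v_3 .
\end{aligned}
\end{equation}
Substitution gives $\Phi[\omega_d]=\frac19(32\epsilon^3,-64\epsilon^3,40\epsilon^2)$, and hence the value of $\rho_0$ for small $\epsilon$. The projection $P_2$ commutes with $J$, $A$ and $K$, and $\peak[P_2\omega_d]=4\epsilon/3$. So \eqref{eq:oneaxis} gives the upper bound on $\rho_*$. The lower bound follows from the last assertion, which we now prove.

\emph{Roll and pitch at a frozen yaw rate.} Let $x=(p,q,M_1,M_2)$. For $|r|<1$ define
\[
\mathcal A(r)x=\Big(\frac{M_1+rq}3,\ \frac{M_2+rp}5,\ -M_1-p,\ -M_2-q\Big),\qquad
x^\circ(r)=\frac{\epsilon r^2}{1-r^2}(-r,-1,r,1).
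\]
With $e_x=x-x^\circ(r)$, equations \eqref{eq:pqr} give
\begin{equation}\label{eq:exdot}
\dot e_x=\mathcal A(r)e_x+\Big(-\frac{\epsilon(\dot r+pq)}3,\ \frac{\epsilon p^2}5,\ v_1,\ v_2\Big)-\frac{dx^\circ}{dr}\dot r .
\end{equation}
At $x=x^\circ(r)$ the yaw drag is
\begin{equation}\label{eq:drag}
2pq-\epsilon qr=\epsilon^2g(r),\qquad g(r)=\frac{r^3(1+r^2)}{(1-r^2)^2}.
\end{equation}
Put $n_1=M_1+p$ and $n_2=M_2+q$, and consider the positive definite quadratic form
\[
U(x)=2(p^2+n_1^2)+2pn_1+4(q^2+n_2^2)+2qn_2 .
\]
Direct expansion shows that
\begin{equation}\label{eq:U}
\begin{split}
\nabla U(x)\cdot\mathcal A(r)x={}&-(1-r^2)(p^2+q^2)-n_1^2-5n_2^2\\
&-(rq-p-n_1)^2-(rp-q-n_2)^2\ \leq\ -c_2(1-r^2)U(x)
\end{split}
\end{equation}
for all $x\in\mathbb R^4$ and $|r|<1$, with an absolute constant $c_2>0$.

\emph{Distance from the frozen equilibrium.} Let $\Lambda\geq1$ be a large constant, to be fixed below. Set $c_1=\Lambda^{-3}$, $\epsilon_0=(8\Lambda)^{-2}$ and
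\[
\delta=\Lambda\sqrt\epsilon\leq\tfrac18,\qquad b=\epsilon/\delta,\qquad \rho=c_1\epsilon=b^2/\Lambda .
\]
All implied constants below are independent of $\Lambda$, $\epsilon$ and the input. Initially $r=O(\rho)$ and $e_x=O(\rho)$. For large $\Lambda$ the inequalities
\begin{equation}\label{eq:boot}
1-r^2>\delta,\qquad |e_x|<b
\end{equation}
therefore hold at $t_0$. Consider the maximal interval, starting at $t_0$, on which they hold.

On this interval $|x|\leq3b$, $|M_3|\leq\rho$ and $|dx^\circ/dr|=O(\epsilon/\delta^2)=O(\Lambda^{-2})$. Eliminating $\dot p$ from \eqref{eq:pqr} and using $\epsilon\leq b$ gives
\[
\Big(4-\frac{\epsilon^2}3\Big)\dot r=M_3-2pq+\epsilon qr-\frac\epsilon3(M_1+qr-\epsilon pq)=O(b^2).
\]
Since $\epsilon\leq1/\Lambda$, equation \eqref{eq:exdot} becomes $\dot e_x=\mathcal A(r)e_x+O(\rho)$. By \eqref{eq:U},
\[
\tfrac d{dt}\sqrt{U(e_x)}\leq-\tfrac12c_2\delta\sqrt{U(e_x)}+O(\rho),
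\]
and therefore
\begin{equation}\label{eq:close}
|e_x|=O(\rho/\delta)=O(b/\Lambda^3).
\end{equation}

\emph{The barrier.} Let $\eta=r+\epsilon p/4$. Then $|\eta-r|\leq\epsilon b\leq\delta/\Lambda^2$, so $|\eta^2-r^2|\leq\delta/2$ for large $\Lambda$. By \eqref{eq:pqr}, \eqref{eq:drag} and \eqref{eq:close},
\[
4\dot\eta=-\epsilon^2g(r)+O(b^2/\Lambda).
\]
Suppose that $1-\eta^2=2\delta$ at some time. Then $1-r^2\leq5\delta/2$, so $r^2\geq\frac12$, and $r$ has the sign of $\eta$. It follows that $\epsilon^2|g(r)|\geq b^2/20$. As $g(r)$ has the sign of $r$, we get $\eta\dot\eta<0$ if $\Lambda$ is large. Since $1-\eta^2>2\delta$ at $t_0$, we conclude that $1-\eta^2\geq2\delta$, and hence $1-r^2\geq3\delta/2$, on the whole interval.

Fix $\Lambda$ large enough for these steps, and so that \eqref{eq:close} gives $|e_x|\leq b/2$. Both inequalities in \eqref{eq:boot} then hold with a uniform margin. The maximal interval is therefore $[t_0,\infty)$, and $|r|<1$ on it.
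\end{proof}

The analysis of the tracking mode uses only that the plan is bounded and has an input margin. So for $\rho_0<\rho\leq c_1\epsilon$ this pirouette can be locally exponentially stabilized within the limit, while no admissible input approaches it from an open set of states around rest. The ratio $\rho_*/\rho_0$ is of order $1/\epsilon$, and \eqref{eq:oneaxis} gives the correct order of $\rho_*$. The gap disappears if either the rotor damping or the product of inertia is removed, by Theorem~\ref{thm:explicit}(ii) and Corollary~\ref{cor}(c).

\section{Conclusion}

For the rotor--fuselage model with known parameters and a known reference whose rate is bounded with two derivatives, the threshold input for uniform global tracking is the threshold for joining the reference rates from rest. Large attitude errors, fast tumbling, and the absence of rate and flap sensors do not raise it. It equals the peak feedforward input in the cases of Corollary~\ref{cor}, and it can be arbitrarily many times larger when the principal axes are tilted.

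The results are theoretical, and no flight test is reported. The input may jump when the mode changes, recovery can be slow when the margin is small, and the disturbance estimate covers only small disturbances. Measurement noise and the large parameter uncertainty considered in \cite{raj21} are not treated. We leave open the boundary case $\rho=\rho_*$, and whether $\rho_*=\rho_0$ for every reference when the parameters are diagonal and the limits are aligned.

\end{document}
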